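# A Short Proof of the Mixing-Limit Bound When City-Block Strands Are Admitted

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the bound of Diaz-Mercado and Egerstedt on the length of the braids that a robot team can execute in a rectangle. As in the original argument, all agents keep a common safety separation, the mixing limit is positive, and the strand geometries that the team must be able to follow include the city-block one. The original statement leaves the last hypothesis implicit, and we show that the bound is false without it. The proof examines a single instant of each crossing, namely the first at which the two agents are level. It applies to every controller and gives a smaller bound, whose integer part is exact for single integrators on city-block strands.

## I. Introduction

Robots that patrol a road or escort a convoy often need to trade places as they advance, for instance to pass data to new neighbors. Diaz-Mercado and Egerstedt [1] encode such exchanges as braids, and they call the greatest length at which all braids can be executed the *mixing limit* $M^\star$. Their main result, [1, Theorem 2], concerns $N$ agents with top speed $v_{\max}$ and safety separation $\bar\delta$ that cross a rectangle of height $h$ and length $\ell$ in time $T$. It asserts that

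$$
M^\star\le\min\left\{\frac{\ell\sqrt{4h^2-\bar\delta^2(N-1)^2}}{\bar\delta h},\ \frac{(N-1)\bigl(v_{\max}T-(\ell+\bar\delta)\bigr)}{h}-\frac12\right\}.\tag{1}
$$

The original argument solves an optimal control problem for the timing along the strands and computes a safety region around each crossing. It then obtains the first term of (1) by trigonometry on straight strands, and the second from the peak speed on city-block strands.

In this paper both terms come from one use of the intermediate value theorem. Two agents that exchange rows must at some instant be level, and on city-block strands we can read off where they are when this first happens. No controller has to be constructed.

The meaning of (1) needs some care, because [1] does not say how the strand geometry is quantified. Its controller follows a geometry that is given in advance, and its proof provides for a range of geometries from straight to city-block. We prove (1), whenever $M^\star\ge1$ and all pairs keep the separation $\bar\delta$, for a team that must be able to follow each geometry in any family containing the city-block one. **If the team may choose its own paths, or need only follow straight strands, then (1) is false.** We give a counterexample and a bound that does hold in those cases.

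The paper is organized as follows. Section II reviews related work and sets up the geometry. Section III proves (1) and then discusses sharpness and the hypotheses; the proof itself is contained in Section III-A. For completeness, Section IV gives a direct proof of the tracking theorem of [1].

## II. Braids and Robot Coordination

Multi-robot mixing was introduced in [2] and adapted to nonholonomic robots in [3]. The bound (1) is presented in [1] as an improvement on that of [3]. The framework was developed further in [4], and [5] reviews more recent methods for executing braids. We know of no proof of (1) other than the one in [1]. Our comparison is with that text, as the texts of [2]–[4] were not available to us.

The tools used here are familiar in motion planning. The observation that robots which are not separated along one axis must be separated along the other underlies work on square robots such as [6]. Completion times are bounded from below through meeting times in [7]. Avoiding a collision by delaying one robot, which we use only to show sharpness, appears in [8], [9] and in the Stop-Go-Stop controller of [2]. Our contribution is to apply these ideas to the mixing limit.

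### A. Braid Strings

Let $N\ge2$ agents occupy $N$ rows, numbered from the bottom, with agent $j$ starting in row $j$. The generator $\sigma_k$ and its inverse both exchange the agents in rows $k$ and $k+1$. They differ in which agent passes the crossing first.

A *step* is a possibly empty set of such exchanges on disjoint pairs of rows, as in [1, Restriction 1]. We write $\Sigma_N^M$ for the set of strings of $M$ steps. All results below also hold if a step may contain at most one exchange.

### B. Strand Geometries

For a string of $M$ steps, put

$$
d=\frac{h}{N-1},\qquad w=\frac{\ell}{M},\qquad \delta=\bar\delta>0,\qquad v=v_{\max}.
$$

If agent $j$ is in row $n$ after $i$ steps, its *braid point* is $\xi(i,j)=(iw,(n-1)d)$. The four braid points of an exchange are the corners of a *cell*, which we translate to $[0,w]\times[0,d]$. The *ascending* agent goes from $(0,0)$ to $(w,d)$, and the *descending* agent goes from $(0,d)$ to $(w,0)$.

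A *geometry* prescribes a curve, or *strand*, for each of these two agents. Agents that take part in no exchange move horizontally. The *straight* geometry uses the diagonals of the cell. The *city-block* geometry of [1] uses the polygonal paths

$$
\begin{aligned}
\text{ascending:}\quad&(0,0)\to(w/2,0)\to(w/2,d)\to(w,d),\\
\text{descending:}\quad&(0,d)\to(w/2,d)\to(w/2,0)\to(w,0).
\end{aligned}
$$

Reflection in the horizontal midline of the cell interchanges these two strands.

## III. Executing Braids

Let $y_j(t)\in\mathbb R^2$ be the position of agent $j$. For the upper bounds, the only property of the dynamics that matters is the speed limit.

**Definition 3.1 (Execution).** An *execution* of a string in $\Sigma_N^M$ consists of $v$-Lipschitz trajectories $y_1,\dots,y_N$ and times $0=t_0<\dots<t_M=T$ that are

1. *braid-point feasible*: $y_j(t_i)=\xi(i,j)$ for all $i,j$;
2. *collision-free*: $\|y_j(t)-y_k(t)\|\ge\delta$ for all $j\ne k$ and all $t$.

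It *follows* a geometry if, during each step, every agent stays on its strand. ⋄

The steps may have unequal durations, and agents may stop or reverse. In particular, every safe run of the reparameterization controller of [1] that respects the speed limit is an execution.

**Definition 3.2 (Mixing Limit).** An integer $M\ge1$ is *attainable* on a geometry if every string in $\Sigma_N^M$ has an execution that follows this geometry and that the agents' dynamics can realize. The *mixing limit* $M^\star$ for a family $\mathcal G$ of geometries is the largest $M$ attainable on each member of $\mathcal G$. It is $0$ if there is no such $M$. ⋄

In this notation, (1) reads

$$
M^\star\le\min\left\{\frac{\ell}{\delta}\sqrt{4-\frac{\delta^2}{d^2}},\ \frac{vT-\ell-\delta}{d}-\frac12\right\}.\tag{2}
$$

The right side can be negative or undefined when $M^\star=0$, so that case is excluded.

### A. Bounding the Mixing Limit

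**Theorem 1.** *If $\mathcal G$ contains the city-block geometry and $M^\star\ge1$, then*

$$
M^\star\le\min\left\{\frac{\ell}{2\delta},\ \frac{vT-\ell}{2d+\delta}\right\},\tag{3}
$$

*and consequently (1) holds.*

*Proof:* Let $M\ge1$ be attainable on city-block strands, and consider step $i$ of an execution of $\sigma_1^M$ on them. The two agents in the cell exchange heights, so there is a first instant $t^*$ of the step at which they are level. Their common height is $0$ or $d$, since at any other height they would occupy the same point. By reflection, assume that it is $d$.

Before $t^*$ the ascending agent is below height $d$, so its abscissa is at most $w/2$. At $t^*$ it is therefore at the corner $(w/2,d)$. The descending agent is then on the segment from $(0,d)$ to that corner, and at least $\delta$ short of the corner. Hence

$$
w/2\ge\delta .
$$

Moreover, the ascending agent has traveled at least $w/2+d$ before $t^*$, and the descending agent must travel at least $\delta+d+w/2$ after $t^*$. Hence

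$$
v(t_i-t_{i-1})\ge w+2d+\delta .
$$

Summing both inequalities over the $M$ steps gives $\ell\ge2M\delta$ and $vT\ge\ell+M(2d+\delta)$, which proves (3).

Finally, $\delta\le d$ because the initial positions are collision-free, so the first term of (2) is at least $\ell/\delta\ge M$. Since $vT-\ell-\delta\ge2Md$, the second term is at least $2M-\tfrac12\ge M$. ∎

### B. Braid Controller: A Single Delay

The bound (3) is met by making one agent of each pair wait. The same controller handles many other strand shapes. Call a geometry *monotone* if its ascending strand is nondecreasing in both coordinates and passes through the center of the cell, and its descending strand is the reflection of the ascending one in the horizontal midline. The straight and city-block geometries are both monotone.

**Theorem 2.** *Let the agents be single integrators, $\dot y_j=u_j$ with $\|u_j\|\le v$. Suppose that either*

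- *$\delta\le d$ and $\mathcal G$ consists of the city-block geometry, or*
- *$2\delta\le d$ and $\mathcal G$ is a family of monotone geometries containing the city-block one.*

*If the right side of (3) is at least $1$, then $M^\star$ equals its integer part.*

*Proof:* By Theorem 1, it suffices to attain this integer part $M$. It satisfies $w\ge2\delta$ and $vT/M\ge w+2d+\delta$. Take $t_i=iT/M$.

Define an agent's *progress* in a step as the sum of the horizontal and vertical distances it has covered. Once started, each agent moves along its strand with progress increasing at rate $v$, and stops at its next braid point. Its speed is thus at most $v$. In each exchange, the agent that is to cross second starts after a delay of $(d+\delta)/v$. All other agents start immediately. Every agent then arrives within time $(w+2d+\delta)/v\le T/M$.

Two agents that are not exchanging with each other remain at least $d\ge\delta$ apart vertically. Now consider an exchanging pair. While both are moving, their progress differs by $d+\delta$. At most $d$ of this difference is vertical, so they are at least $\delta$ apart horizontally.

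At all other times, one of the two rests at an endpoint of its own strand. For the city-block geometry, this corner is at distance $\min\{w/2,d\}$ from the other strand. For a monotone geometry, the other strand lies in two quarters of the cell that do not contain this corner, so the distance is at least $\min\{w/2,d/2\}$. Under the respective hypotheses, each of these distances is at least $\delta$. ∎

As an example, take the parameters $\ell=2$, $h=4$, $\delta=0.13$ and $v=2$ of [1, Fig. 8], with $N=6$ and $T=30$. Then (1) gives $M^\star\le30$, whereas $M^\star=7$ in the setting of Theorem 2.

### C. Other Geometries

The hypothesis on $\mathcal G$ in Theorem 1 cannot be dropped. For any integer $m\ge1$, consider two single integrators with

$$
h=1,\qquad \ell=T=m,\qquad \delta=\tfrac1{25},\qquad v=\tfrac32 .
$$

Use straight strands, $M=m$ and $t_i=i$. Each cell is then a unit square, so its diagonals are perpendicular.

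In each exchange, let the leading agent move at speed $\sqrt2+2\delta$ for half a time unit and at speed $\sqrt2-2\delta$ for the other half. Let the trailing agent use these speeds in the opposite order. This is a two-speed law of the kind used in [1], and both speeds are below $v$.

At half-time the leading agent is $\delta$ past the center and the trailing agent is $\delta$ short of it. Thus the trailing agent is at least $\delta$ from the other diagonal throughout the first half, and the same holds for the leading agent throughout the second half. The motion is collision-free, so $m$ is attainable. However, the second term of (2) equals $m/2-27/50<m$.

Hence (1) fails for straight strands, and therefore also when the controller may choose the paths. Examining a level instant still gives a bound in these cases.

**Theorem 3.** *If $\sigma_1^M$ has an execution, along any paths, then*

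$$
\ell^2+M^2(d^2+\delta^2)\le v^2T^2 .
$$

*If, in addition, during each step the agents stay between the two columns of braid points of that step, then $M\le\ell/\delta$. In that case $M$ is at most the first term of (1).*

*Proof:* Consider a step of duration $\tau$. At some instant the ascending and descending agents are at points $(b,z)$ and $(a,z)$, respectively. Put $g=b-a$, so that $|g|\ge\delta$. If $a,b\in[0,w]$, then $w\ge\delta$. Together with $\delta\le d$, this proves the last two claims.

In general, add the distance traveled by one agent before this instant to the distance traveled by the other after it. The triangle inequality gives

$$
\begin{aligned}
v\tau&\ge\|(b,z)\|+\|(w-a,z)\|\ge\|(w+g,\,2z)\|,\\
v\tau&\ge\|(a,d-z)\|+\|(w-b,d-z)\|\ge\|(w-g,\,2d-2z)\|.
\end{aligned}
$$

Averaging the squares yields

$$
(v\tau)^2\ge w^2+g^2+2z^2+2(d-z)^2\ge w^2+\delta^2+d^2 .
$$

Taking square roots and summing over the steps proves the first claim. ∎

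For the parameters of the counterexample, Theorem 3 gives $M<1.12\,m$, which is close to the attained value $m$.

### D. Unequal Separations

The definitions in [1] allow each pair its own separation $\delta_{jk}>0$, although the proof there applies the maximum $\bar\delta$ at every crossing, as we have done. Suppose instead that each pair keeps only its own separation.

Then (1) still holds for every $M$ attainable on city-block strands, provided that $M\ge k-j$ for some pair $j<k$ with $\delta_{jk}=\bar\delta$. This proviso is automatic when $M\ge N-1$. Indeed, take the string $\sigma_j\sigma_{j+1}\cdots\sigma_{k-1}$, followed by enough copies of $\sigma_1$ to reach length $M$. Every step contains an exchange, and step $k-j$ exchanges agents $j$ and $k$. Applying the proof of Theorem 1 to each step with its own separation gives

$$
\bar\delta\le d,\qquad w\ge2\bar\delta,\qquad vT\ge\ell+2Md+\bar\delta .
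$$

These are the only inequalities used in the last paragraph of that proof.

Some such proviso is necessary. Take three single integrators with $\delta_{13}=d$, $\delta_{12}=\delta_{23}=d/4$, $\ell=d/2$ and $vT=3d$. The controller of Theorem 2, run with separation $d/4$, executes every one-step string and keeps agents 1 and 3 at least $d$ apart vertically. Yet the first term of (1) is $\sqrt3/2<1$.

## IV. Implementing Braids

The other new theorem of [1], its Theorem 3, concerns tracking a reference trajectory during one step. It is derived there from Pontryagin's principle and the sweep method of [10], and then verified with the Hamilton–Jacobi–Bellman theorem. The classical completion of squares [11], applied to the same quadratic function, proves it directly.

Let $\gamma$ be a continuous reference on $[t_{i-1},t_i]$, and write $\alpha=\xi(i-1,j)$ and $\beta=\xi(i,j)$. Let $Q$ and $R$ be symmetric positive definite, and put $S=R^{-1}$. The problem is to minimize

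$$
J(u)=\int_{t_{i-1}}^{t_i}L\,dt,\qquad L=\tfrac12(x-\gamma)^\top Q(x-\gamma)+\tfrac12u^\top Ru,
$$

over square-integrable $u$, subject to $\dot x=u$, $x(t_{i-1})=\alpha$ and $x(t_i)=\beta$. The gains of [1] are defined by

$$
\dot H=HSH-Q,\quad \dot K=HSK,\quad \dot G=K^\top SK,\quad \dot E=HSE+Q\gamma,\quad \dot D=K^\top SE,
$$

where $K(t_i)=I$ and the other four vanish at $t_i$.

These gains exist on the whole interval. With $\Omega=(R^{-1/2}QR^{-1/2})^{1/2}$, the first equation has the symmetric solution

$$
H(t)=R^{1/2}\,\Omega\tanh\bigl((t_i-t)\Omega\bigr)R^{1/2},
$$

and each remaining equation is linear in its unknown. As a fundamental matrix, $K$ is invertible. Hence $G(t_{i-1})=-\int_{t_{i-1}}^{t_i} K^\top SK\,dt$ is negative definite, and we may define

$$
\nu=\bigl[G^{-1}(\beta-K^\top\alpha-D)\bigr]_{t=t_{i-1}},\qquad \Lambda=K\nu+E .
$$

Finally, let

$$
\dot\varphi=\tfrac12\Lambda^\top S\Lambda-\tfrac12\gamma^\top Q\gamma,\qquad \varphi(t_i)=-\beta^\top\Lambda(t_i).
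$$

The terminal value printed in [1] has an extra factor $\beta$ on the right, which must be removed for $\varphi$ to be a scalar.

**Theorem 4** ([1, Theorem 3], with this correction). *The feedback $u^*=-S(Hx+\Lambda)$ steers $\alpha$ to $\beta$ and minimizes $J$. The optimal value is*

$$
J(u^*)=\Bigl[\alpha^\top\bigl(\tfrac12H-KG^{-1}K^\top\bigr)\alpha+\alpha^\top\bigl(KG^{-1}(\beta-D)+E\bigr)+\varphi\Bigr]_{t=t_{i-1}} .
$$

*Proof:* Along any trajectory starting at $\alpha$, put

$$
\lambda=Hx+\Lambda,\qquad e=u+S\lambda,\qquad V=\tfrac12x^\top Hx+x^\top\Lambda+\varphi .
$$

The gain equations give $\dot\Lambda=HS\Lambda+Q\gamma$ and

$$
\begin{aligned}
\frac{d}{dt}\bigl(K^\top x+G\nu+D\bigr)&=K^\top e,\\
\dot V&=\tfrac12\lambda^\top S\lambda+u^\top\lambda-\tfrac12(x-\gamma)^\top Q(x-\gamma)=\tfrac12e^\top Re-L .
\end{aligned}
$$

The quantity $K^\top x+G\nu+D$ equals $\beta$ at $t_{i-1}$ and $x(t_i)$ at $t_i$. Under $u^*$ we have $e=0$, so the first identity gives $x(t_i)=\beta$.

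For any control that reaches $\beta$ we have $V(t_i)=0$, so the second identity gives

$$
J(u)=V(t_{i-1})+\tfrac12\int_{t_{i-1}}^{t_i}e^\top Re\,dt .
$$

The term $V(t_{i-1})$ does not depend on $u$, so $u^*$ is optimal. Substituting the definition of $\nu$ into $V(t_{i-1})$ gives the stated value. ∎

## V. Conclusion

When city-block strands are admitted and the agents keep a common separation, both terms of the mixing-limit bound of [1] follow from the positions of two agents at the first instant they are level. The same observation gives the smaller bound (3), whose integer part is attained by a single delay under the hypotheses of Theorem 2.

For straight or freely chosen paths the original bound fails, and Theorem 3 gives a valid replacement. The exact mixing limit for freely chosen paths is not determined here.
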